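\documentclass[11pt,reqno]{article}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\prf}{\noindent {\em Proof.} }
\newcommand{\QED}{\hfill $\square$\medskip}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\bin}{\mathrm{bin}}
\newcommand{\lk}{\underline{k}}
\newcommand{\uk}{\overline{k}}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{fact}[thm]{Fact}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}

\begin{document}
\title{\bf Relativised Halting Probabilities, Partial Randomness, and the Turing Jump}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the unrelativised complexity of the numbers $\Omega_U(s)$ and $\zeta_U(s)$, where $s>1$ is computable and $U$ is a universal self-delimiting machine with an oracle $A$. In contrast with the case $s=1$, each of these numbers is Turing equivalent to the jump of $A$. If $A$ is the Halting Problem, their lower and upper asymptotic complexities lie strictly between $1/s$ and $1$, and we determine exactly which pairs of values occur. This answers a question of Calude and Stay in the negative, and shows that for this oracle Tadaki's bound $1/s$ is approached but never attained. For an arbitrary oracle we compute the supremum, over all $U$, of the lower asymptotic complexity. Finally, we show that if the $n$-bit prefixes of $A$ have complexity at least $(\kappa-o(1))\log_2 n$, for a rational $\kappa>0$, then this supremum is at least $\min\{1,(1+\kappa)/s\}$, with equality for some such $A$.
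\end{abstract}

\section{Introduction}

Let $s>1$ be a computable real. Tadaki \cite{tad02} proved that for a universal self-delimiting machine $U$ the first $n$ bits of $\Omega_U(s)=\sum_{p\in\dom(U)}2^{-s|p|}$ have program-size complexity at least $n/s-O(1)$. Calude and Stay \cite{cs} introduced the companion zeta function $\zeta_U(s)$, and called a real {\it asymptotically random} if its first $n$ bits have complexity $n-o(n)$. Their last open problem concerns a machine with an oracle for the Halting Problem. Its number $\Omega_U(2)$ is $1/2$-random even relative to that oracle. They ask whether, without the oracle, it is random, or at least asymptotically random.

We determine how random such a number can be. Let $U$ be universal among the self-delimiting machines with oracle $A$, let $\alpha_U$ be either $\Omega_U(s)$ or $\zeta_U(s)$, and let $\lk,\uk$ be the lower and upper asymptotic complexities, measured without any oracle. If $A$ is the Halting Problem $\emptyset'$, then
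\[ 1/s<\lk(\alpha_U)\le\uk(\alpha_U)<1 \]
for every $U$. Nothing more can be said: every pair of values which satisfies these inequalities and a necessary definability condition occurs, in particular every such rational pair (Theorem~\ref{pairs}).

The lower bound comes from the fact that $\alpha_U$ cannot hide its oracle. For every $A$ and $U$ we have $\alpha_U\equiv_T A'$ (Theorem~\ref{jump}). Moreover, the excess of the complexity of $\alpha_U$ over $n/s$ is, up to constants and a linear change of scale, the largest number of bits which $A$ saves on a string of length at most $n$ (Theorem~\ref{excess}). So this one real decides whether $A$ is $K$-trivial, and whether $A$ is low for dimension (Corollary~\ref{lowness}).

If $\gamma(A)$ is the lower limit of the fraction of bits saved, then
\[ \sup_U \lk(\alpha_U)=\min\Bigl\{1,\frac{1}{s(1-\gamma(A))}\Bigr\} \]
(Theorem~\ref{sup}). We use this formula to find how complex the prefixes of an oracle must be in order to guarantee that the supremum is $1$. The threshold is $(s-1)\log_2 n$ (Theorem~\ref{threshold}).

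The closest earlier results are the following. Calude, Hay and Stephan \cite{chs} showed that, with no oracle, the complexity of $\Omega_U(s)$ is $n/s+O(1)$; see also \cite{tad11}. We start from the relativisation of this estimate. The inequality $\uk(\alpha_U)<1$, which already settles the question as it was asked, is a short consequence of it; the work lies in the lower bound and in the matching constructions. Oracles were studied for $s=1$ by Downey, Hirschfeldt, Miller and Nies \cite{dhmn} (see also the survey \cite{bar}), and there the picture is the opposite one: the halting probability relative to $A$ is always random, it computes $A$ only if $A$ is $K$-trivial, and its Turing degree is not determined by that of $A$.

\section{Relativised Omega and zeta numbers}

Let $\Sigma=\{0,1\}$. The string $\bin(n)$ is obtained by deleting the leading $1$ of the binary numeral for $n\ge1$. We use $\bin$ to identify positive integers with strings, and we code pairs of strings by strings. Logarithms are in base $2$. The prefix of length $n$ of a string or sequence $X$ is $X[n]$. A real in $(0,1)$ is identified with its binary expansion having infinitely many ones. A real is c.e.\ relative to $X$ if it is the limit of an increasing $X$-computable sequence of rationals.

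For $A\in\Sigma^\omega$, an {\it $A$-machine} is a partial $A$-computable function $C$ on strings whose domain is prefix-free; we put $H_C(x)=\min\{|p| \mid C(p)=x\}$. An $A$-machine $U$ is {\it universal} if $H_U\le H_C+O(1)$ for every $A$-machine $C$. We fix an oracle machine $V$ such that $V^A$ is a universal $A$-machine for every $A$, and write $H^A=H_{V^A}$ and $H=H^\emptyset$. The conditional complexity $H(x\mid y)$ uses no oracle. We need the Kraft-Chaitin Lemma and the symmetry of information,
\begin{equation}\label{sym}
H(x,y)=H(x)+H(y\mid x,H(x))+O(1);
\end{equation}
for both see \cite{dh}. The {\it asymptotic complexities} (effective Hausdorff and packing dimensions) of $\alpha$ are
\[ \lk(\alpha)=\liminf_{n\to\infty}\frac{H(\alpha[n])}{n},\qquad \uk(\alpha)=\limsup_{n\to\infty}\frac{H(\alpha[n])}{n}. \]
Plain complexity gives the same values, and $\alpha$ is asymptotically random iff $\lk(\alpha)=1$.

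\begin{defn}{\rm
Fix a computable real $s>1$ and one of the two weights $w(p)=2^{-s|p|}$, $w(p)=(\bin^{-1}(p))^{-s}$. For a universal $A$-machine $U$ put
\[ \alpha_U=\sum_{p\in\dom(U)}w(p). \]
The first weight gives $\Omega_U(s)$ and the second gives $\zeta_U(s)$.}
\end{defn}

All results hold for both weights, because we use only that $w$ is computable and
\begin{equation}\label{weight}
2^{-s(|p|+1)}<w(p)\le 2^{-s|p|}.
\end{equation}
In this section and the next, $A$ is an arbitrary oracle, $U$ is an arbitrary universal $A$-machine, and $\alpha=\alpha_U$. The first lemma relativises \cite{tad02,chs}. We give a proof which covers both weights.

\begin{lem}\label{exact}
{\rm a)} There are a partial $A$-computable function $\tau$ and a constant $c$ such that, for all $n$, $\tau(\alpha[n])$ is defined and exceeds every integer $t$ with $H^A(t)\le n/s-c$.

{\rm b)} We have $H^A(\alpha[n])=n/s+O(1)$. In particular, $\alpha$ is irrational.
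\end{lem}

\prf a) On input $y$, enumerate $\dom(U)$ until the total weight is seen to exceed $0.y$, and return an integer larger than all outputs obtained. For $y=\alpha[n]$ this procedure stops. Every program $p\in\dom(U)$ not yet enumerated has $w(p)<2^{-n}$, hence $|p|>n/s-1$ by (\ref{weight}).

b) By a), $H^A(\tau(\alpha[n]))>n/s-c$, which gives the lower bound. For the upper bound let $0=a_0<a_1<\cdots$ be the partial sums of $\alpha$ in an $A$-computable enumeration of $\dom(U)$, and put
\[ W_n=\{y\in\Sigma^n \mid |0.y-a_i|<2^{1-n}\mbox{ for some }i\}. \]
These sets are uniformly c.e.\ relative to $A$, and $\alpha[n]\in W_n$. Each of the disjoint intervals $[0.y,0.y+2^{-n})$, $y\in W_n$, lies within distance $3\cdot2^{-n}$ of some $a_i$. Comparing lengths we get
\[ \#W_n\le 6+\sum_{p\in\dom(U)}\min\{2^{n-s|p|},6\}. \]
Since $s>1$, splitting the sum at $n=s|p|$ into two geometric series gives
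$\sum_n 2^{-n/s}\min\{2^{n-s|p|},6\}=O(2^{-|p|})$.
So $\sum_n 2^{-n/s}\#W_n<\infty$, and the Kraft-Chaitin Lemma yields $H^A(y)\le n/s+O(1)$ for $y\in W_n$. \QED

\begin{defn}{\rm
The {\it gain} of the oracle $A$ on the string $x$ is $I(x)=H(x)-H^A(x)$. We put
\[ G_A(n)=\max_{|x|\le n}I(x),\qquad \gamma(A)=\liminf_{n\to\infty}\frac{G_A(n)}{n}. \]}
\end{defn}

The gain is bounded from below, $G_A$ is non-decreasing, and $0\le\gamma(A)\le1$. If $A\ge_T\emptyset'$, then $\gamma(A)=1$, because the first $x\in\Sigma^n$ with $H(x)\ge n$ has $H^A(x)=O(\log n)$. By Lemma~\ref{exact},
\begin{equation}\label{split}
H(\alpha[n])=n/s+I(\alpha[n])+O(1).
\end{equation}
We shall use the following weak form of Levin's conservation of information \cite{levin}.

\begin{fact}\label{cons}
For all strings $x,y$,
\[ I(y)\ge I(x)-H(x\mid y)-2\log(|I(x)|+2)-O(1). \]
\end{fact}

\prf By (\ref{sym}), $H(y\mid x,H(x))\le H(y)+H(x\mid y)-H(x)+O(1)$. A shortest $V^A$-program for $x$, together with the integer $I(x)$, gives both $x$ and $H(x)$. Hence
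$H^A(y)\le H^A(x)+2\log(|I(x)|+2)+H(y\mid x,H(x))+O(1)$.
Combine the two inequalities. \QED

\section{Recovering the oracle}

Because $H^A(\alpha[n])$ does not oscillate, an $A$-computable prediction of a long block of $\alpha$ is wrong at {\it every} position. For blocks of zeros and no oracle this is a known observation, cf.\ \cite{chs,tad11}.

\begin{lem}\label{avoid}
Let $\varphi$ be partial $A$-computable. If $L$ is large enough, then there is no $n$ with $\alpha[n+L]=\alpha[n]\,\varphi(\alpha[n],L)$.
\end{lem}

\prf Such an equality gives $H^A(\alpha[n+L])\le H^A(\alpha[n])+2\log L+O(1)$. By Lemma~\ref{exact}, $L/s\le 2\log L+O(1)$, with a constant independent of $n$ and $L$. \QED

A prediction which is always wrong conveys information: whoever reads a block of $\alpha$ learns one thing that the oracle did not say. The next lemma exploits this by an elimination argument of the kind used for zero-error list decoding \cite{elias} and for bounded diagonally non-computable functions \cite{jock}.

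\begin{lem}\label{sieve}
Let $\psi$ be partial $A$-computable, and suppose that $\psi(\alpha[n])$ is a string of length at most $n$ for every $n\ge1$. Then there are integers $B,R\ge2$ and an algorithm without oracle which, for each $j\ge0$, computes from $\alpha[R^{j+1}]$ a list of fewer than $B$ strings containing $\psi(\alpha[R^j])$.
\end{lem}

\prf For $L\ge1$ put $B=2^L$ and $R=4BL+1$. For $n=R^j$ consider the following sieve, which uses no oracle. Start with the set $S$ of all strings of length at most $n$, and read the bits in positions $n+1,\ldots,Rn$ as $4Bn$ blocks of length $L$. Before each block, if $\#S\ge B$, divide $S$ in a canonical way into $B$ parts, indexed by $\Sigma^L$, each of size at least $\lfloor\#S/B\rfloor\ge\#S/(2B)$; then read the block and delete the part which it indexes. If $\#S<B$, delete nothing. At the end $\#S<B$, since
\[ 2^{n+1}\bigl(1-1/(2B)\bigr)^{4Bn}\le 2^{n+1}e^{-2n}<1. \]

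Define $\varphi(y,L)$ as follows. Compute $R$ from $L$, and find $j$ with $R^j\le|y|<R^{j+1}$. If $L$ divides $|y|-R^j$, run the sieve for $n=R^j$ to the end of $y$, form the next division of $S$, and return the index of the part containing $\psi(y[R^j])$. If any of these steps fails, $\varphi(y,L)$ is undefined. This is a single partial $A$-computable function, so we can choose $L$ by Lemma~\ref{avoid}. For this $L$ the sieve run on $\alpha$ never deletes $\psi(\alpha[R^j])$. \QED

\begin{thm}\label{jump}
For every oracle $A$ and every universal $A$-machine $U$ we have $\alpha_U\equiv_T A'$.
\end{thm}

\prf Apply Lemma~\ref{sieve} to $\psi(y)=A[|y|]$, and let $S_j$ be the $j$th list. The sequences $X$ with $X[R^j]\in S_j$ for all $j$ are the paths of an $\alpha$-computable binary tree. There are fewer than $B$ of them, so each is isolated, hence computable from $\alpha$. One of them is $A$.

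If the $e$th program with oracle $A$ halts, then its running time $t$ satisfies $H^A(t)=O(\log e)$, so $t<\tau(\alpha[e])$ provided $e$ is large. Thus $A'\le_T A\oplus\alpha\le_T\alpha$. Finally, $\alpha\le_T A'$ because $\alpha$ is c.e.\ relative to $A$. \QED

\begin{thm}\label{excess}
For every oracle $A$ and every universal $A$-machine $U$ there is a constant $C$ such that for all $n$,
\[ \tfrac12\,G_A(\lfloor n/C\rfloor)-C\;\le\; H(\alpha_U[n])-n/s\;\le\; G_A(n)+C. \]
Furthermore, $\uk(\alpha_U)<1$.
\end{thm}

\prf The upper bound follows from (\ref{split}). For the lower bound fix an integer $q>3s$. If $|x|\le n/q$, then the shortest programs for $x$ on $V^\emptyset$ and on $V^A$ have length at most $2n/q+O(1)$. Their running times $t$ therefore satisfy $H^A(t)\le 2n/q+O(1)$, and for large $n$ they are smaller than $\tau(\alpha[n])$. So from $A$ and $\alpha[n]$ we can compute $I(x)$ for all such $x$. Treating finitely many $n$ by a table, we obtain a partial $A$-computable $\psi$ with
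\[ |\psi(\alpha[n])|\le n/q,\qquad I(\psi(\alpha[n]))=G_A(\lfloor n/q\rfloor). \]
Take $R$ from Lemma~\ref{sieve}. If $R^{j+1}\le n<R^{j+2}$, then $H(\psi(\alpha[R^j])\mid\alpha[n])=O(1)$, and Fact~\ref{cons} gives
\[ I(\alpha[n])\ge\tfrac12\,G_A(\lfloor R^j/q\rfloor)-O(1)\ge\tfrac12\,G_A(\lfloor n/(qR^2)\rfloor)-O(1). \]
Now use (\ref{split}).

Lemma~\ref{avoid}, with $\varphi(y,L)=0^L$, shows that some word $0^L$ does not occur in $\alpha$. Hence $\uk(\alpha)\le\frac1L\log(2^L-1)<1$. \QED

By a theorem of Nies \cite{nies}, $A$ is {\it $K$-trivial}, i.e.\ $H(A[n])\le H(n)+O(1)$, iff $H\le H^A+O(1)$. The oracle $A$ is {\it low for dimension} if replacing $H$ by $H^A$ changes $\lk(X)$ for no sequence $X$. Lempp, Miller, Ng, Turetsky and Weber \cite{lmntw} proved that this happens iff $H^A(x)/H(x)\to1$ as $|x|\to\infty$.

\begin{cor}\label{lowness}
Let $U$ be a universal $A$-machine.

{\rm a)} $H(\alpha_U[n])=n/s+O(1)$ iff $A$ is $K$-trivial.

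{\rm b)} $\uk(\alpha_U)=1/s$ iff $A$ is low for dimension.

{\rm c)} $\lk(\alpha_U)=1/s$ iff $\gamma(A)=0$.

{\rm d)} If $A\ge_T\emptyset'$, then $1/s<\lk(\alpha_U)\le\uk(\alpha_U)<1$.
\end{cor}

\prf By Theorem~\ref{excess}, the left-hand sides of a), b), c) are equivalent to $G_A(n)=O(1)$, $G_A(n)=o(n)$ and $\gamma(A)=0$, respectively. This proves a) and c). If $G_A(n)=o(n)$, then $A$ is clearly low for dimension; conversely, $H^A(x)/H(x)\to1$ implies $G_A(n)=o(n)$. For d) recall that $\gamma(A)=1$. \QED

\section{Attainable degrees of randomness}

We now construct universal machines for which the expansion of $\alpha_U$ is partly prescribed. The first lemma converts small corrections into programs. Its hypothesis is a quantitative form of Tadaki's $1/s$-convergence (see \cite{tad11}).

\begin{lem}\label{fill}
There is $\delta>0$, depending only on $s$, with the following property. If $\beta_1,\beta_2,\ldots$ are uniformly $A$-computable positive reals and $\sum_i\beta_i^{1/s}\le\delta$, then there is a prefix-free set $P\subseteq1\Sigma^*$, c.e.\ relative to $A$, with $\sum_{p\in P}w(p)=\sum_i\beta_i$.
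\end{lem}

\prf For each $i$ keep a remainder $r$, initially $\beta_i$, and repeat the following step forever, dovetailing over $i$. Find an integer $k$ with $2^{-sk}<r<2^{-s(k-2)}$, request a new string $p\in1\Sigma^*$ of length $k$, and subtract $w(p)$ from $r$. By (\ref{weight}), $2^{-3s}r<w(p)<r$. So the remainder stays positive and is multiplied by at most $\eta=1-2^{-3s}$. As $2^{-k}<r^{1/s}$, the sum of $2^{-k}$ over all requests is at most $\delta/(1-\eta^{1/s})$. Choose $\delta$ to make this $1/2$. The Kraft-Chaitin algorithm, which serves requests as they arrive, then meets all of them inside $1\Sigma^*$. \QED

Once $\ell$ is fixed, we call the consecutive blocks of $\ell$ bits of a real its {\it digits}. By Lemma~\ref{avoid} we cannot dictate long digits of $\alpha_U$. We can, however, confine each digit to a menu of slightly more than $2^{\ell/s}$ possibilities. The menu may depend on the earlier digits and on the results of very long computations.

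\begin{lem}\label{steer}
Let $\ell,B$ be positive integers with $2^{\ell/s}<B\le2^\ell$. Let $D$ be a total $A$-computable function assigning to each string $y$ and integer $t\ge1$ a set $D(y,t)\subseteq\Sigma^\ell$ with $B$ elements. Then there are a universal $A$-machine $U$, a constant $c$ and integers $t_k$ such that for all large $k$:
\begin{enumerate}
\item[{\rm 1)}] the $(k+1)$st digit of $\alpha_U$ belongs to $D(\alpha_U[k\ell],t_k)$;
\item[{\rm 2)}] $t_k\ge t$ for every $t$ with $H^A(t)\le k\ell/s-c$.
\end{enumerate}
\end{lem}

\prf Put $\rho=2^{-\ell/s}$ and $\theta=1/(B\rho)<1$. Choose $k_0$ with $\rho^{k_0}+\rho^{k_0-1}\le\delta$, and then an integer $c\ge1$ with $2^{1-c}\rho^{-2}<(1-\theta)\rho^{k_0}$. Let $p_1,p_2,\ldots$ enumerate $\dom(V^A)$, $A$-computably and without repetitions, and let $u_i=\max\{1,V^A(p_1),\ldots,V^A(p_i)\}$. Compute integers $k_i$, for $i\ge1$, with
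\[ k_i\ell<s(|p_i|+c)<(k_i+2)\ell. \]
Then $\rho^{k_i+2}<2^{-|p_i|-c}$, so
\begin{equation}\label{budget}
\sum_{i\ge1}2\rho^{k_i}<(1-\theta)\rho^{k_0}.
\end{equation}
In particular, $k_i>k_0$ for $i\ge1$.

We operate a counter with infinitely many digits $d_1d_2\cdots$. The first $k_0$ digits are always $0^\ell$. Every later position has a current menu, ordered lexicographically, to which its digit belongs. At stage $i$ there are two operations.
\begin{itemize}
\item {\it Reset after $j$}: for $k=j+1,j+2,\ldots$ in turn, give position $k$ the menu $D(d_1\cdots d_{k-1},u_i)$ and let $d_k$ be its least member.
\item {\it Tick at $k$}: find the largest $j$ with $k_0<j\le k$ such that $d_j$ is not the greatest member of its menu, replace $d_j$ by the next member, and reset after $j$. The tick {\it visits} the positions $j,\ldots,k$ and {\it stops} at $j$. If there is no such $j$, the tick visits $k_0,\ldots,k$ and the construction breaks down.
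\end{itemize}
At stage $0$ we reset after $k_0$. At stage $i\ge1$ we perform two ticks at $k_i$.

Consider any finite initial part of the construction. Let $m_k$ be the number of ticks at $k$ and $n_k$ the number of ticks visiting $k$. A tick visits both $k+1$ and $k$ only if $B-1$ ticks have stopped at $k+1$ since that position was last reset. Such a tick resets position $k+1$ again, or ends the construction. Therefore $n_k\le m_k+n_{k+1}/B$ for $k\ge k_0$. Multiplying by $\rho^k$, summing, and using (\ref{budget}), we get
\begin{equation}\label{cost}
\sum_{k\ge k_0}n_k\rho^k\le\frac1{1-\theta}\sum_{k\ge k_0}m_k\rho^k<\rho^{k_0}.
\end{equation}
Hence $n_{k_0}=0$, and the construction never breaks down. Also, every position is visited only finitely often, so every digit and every menu stabilises.

Let $x_i$ be the value of $0.d_1d_2\cdots$ after stage $i$. These reals are uniformly $A$-computable, and $x_0\le2^{-k_0\ell}$. The two ticks of stage $i$ increase the integer with digits $d_1\cdots d_{k_i}$ by at least $2$, so
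\[ x_i-x_{i-1}\ge2^{-k_i\ell}>w(0^cp_i). \]
Thus $\beta_1=x_1-w(0^cp_1)$ and $\beta_i=x_i-x_{i-1}-w(0^cp_i)$, $i\ge2$, are positive. A tick stopping at $j$ changes the value by at most $2^{-(j-1)\ell}$. By (\ref{cost}) and the subadditivity of $r\mapsto r^{1/s}$,
\[ \sum_i\beta_i^{1/s}\le\rho^{k_0}+\rho^{k_0-1}\le\delta. \]
Take $P$ from Lemma~\ref{fill}. Define $U(0^cp)=V^A(p)$, and let $U$ return the empty string on $P$. Then $U$ is a universal $A$-machine and $\alpha_U=\lim_i x_i$. Since $\alpha_U$ is irrational, its digits are the final digits of the counter.

For $k\ge k_0$, suppose that position $k+1$ is reset for the last time at stage $i$, and put $t_k=u_i$. The first $k$ digits do not change afterwards, which gives 1). If $V^A(p_h)=t$ and $|p_h|\le k\ell/s-c$, then $k_h<k$, so stage $h$ resets position $k+1$. Hence $h\le i$ and $t\le u_i$, which gives 2). \QED

\noindent{\bf Comment}. The machine $U$ simulates $V^A$ by means of a fixed prefix. So the results below remain true if universality is required to hold by prefixing.

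\medskip

We can now show that Corollary~\ref{lowness}, d) is best possible. We use, in relativised form, a result of Zheng and Weihrauch \cite{zw}: a real is c.e.\ relative to $X'$ iff it is the lower limit of an $X$-computable sequence of rationals.

\begin{thm}\label{pairs}
Let $A\ge_T\emptyset'$. For reals $a,b$ the following statements are equivalent:
\begin{enumerate}
\item[{\rm 1)}] There is a universal $A$-machine $U$ with $\lk(\alpha_U)=a$ and $\uk(\alpha_U)=b$.
\item[{\rm 2)}] We have $1/s<a\le b<1$, and both $a$ and $-b$ are c.e.\ relative to $A''$.
\end{enumerate}
\end{thm}

\prf The sequence $H(\alpha_U[n])/n$ is $A'$-computable, so 1) implies 2) by Corollary~\ref{lowness}, d).

Assume 2), and fix rationals with $1/s<a_0<a\le b<b_0<1$. There is an $A'$-computable sequence of rationals $r_1,r_2,\ldots$ with lower limit $a$ and upper limit $b$. Indeed, if $a=b$, then $a$ is $A''$-computable and the Limit Lemma applies. If $a<b$, take a rational $q$ between them and $A'$-computable sequences with $\liminf r'_j=a$, $\limsup r''_j=b$, and interleave $\min\{r'_j,q\}$ with $\max\{r''_j,q\}$. We may assume that $a_0\le r_j\le b_0$ for all $j$.

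Put $r_0=a_0$ and $N_0=0$. Let $N_j$ be the least integer $N>jN_{j-1}$ such that the computation of $r_j$ takes at most $N$ steps and consults only $A'[N]$. Define $g(0)=0$ and $g(n+1)=g(n)+r_j$ for $N_j\le n<N_{j+1}$. Then $g(N_{j+1})/N_{j+1}=r_j+o(1)$, and $g(n)/n$ is monotone between consecutive points $N_j$. So $g(n)/n$ has lower limit $a$ and upper limit $b$. Also, $g(n)$ is obtained from $A'[n]$ by an algorithm which halts on every string. Let $g_t(n)$ be its output on the approximation to $A'[n]$ after $t$ steps of enumeration relative to $A$.

Let $\ell$ be large and put $f=\lfloor\ell/s\rfloor+1<\ell$ and $B=2^f$. We follow $g$ by the usual device of appending simple or complex blocks. The {\it low menu} is $\Sigma^f0^{\ell-f}$. For $\ell$ large enough, each of its members $d$ satisfies, for every $y$,
\[ H(yd)\le H(y)+f+O(\log\ell)\le H(y)+a_0\ell. \]
If $d\in\Sigma^\ell$ and $H(yd)<H(y)+b_0\ell$, then (\ref{sym}) gives $H(d\mid y,H(y))\le b_0\ell+O(\log\ell)$. For large $\ell$, independently of $y$, there are at most $2^{\ell-1}$ such $d$. So we can define the {\it high menu of $y$} to consist of the first $B$ strings $d\in\Sigma^\ell$ with
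\[ H(yd)\ge H(y)+b_0\ell. \]
Let $D(y,t)$ be the high menu of $y$ if $H(y)<g_t(|y|)$, and the low menu otherwise. This function is $A$-computable because $A\ge_T\emptyset'$. Take $U$ from Lemma~\ref{steer}.

The step $t$ at which the approximation to $A'[n]$ becomes correct has $H^A(t)=O(\log n)$. Hence $g_{t_k}(k\ell)=g(k\ell)$ for all large $k$. The difference $H(\alpha_U[k\ell])-g(k\ell)$ changes by a bounded amount when $k$ increases by one. For large $k$ it does not decrease when it is negative, and does not increase otherwise. So it is bounded. Thus $H(\alpha_U[n])=g(n)+O(1)$, which proves 1). \QED

For an arbitrary oracle the high menu is not available, and the complexity has to be drawn from strings which the oracle compresses. In the next statement $1/0=\infty$.

\begin{thm}\label{sup}
For every oracle $A$, with $U$ ranging over the universal $A$-machines,
\[ \inf_U\uk(\alpha_U)=\frac1s,\qquad \sup_U\lk(\alpha_U)=\min\Bigl\{1,\frac1{s(1-\gamma(A))}\Bigr\}. \]
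\end{thm}

\prf By (\ref{split}) we always have $\lk(\alpha_U)\ge1/s$. Lemma~\ref{steer}, with the low menu at every position, gives $\uk(\alpha_U)\le f/\ell\le1/s+1/\ell$. This proves the first formula.

Write $\gamma=\gamma(A)$. Let $\alpha=\alpha_U$ and $m=H(\alpha[n])$, and let $p$ be the first $V^\emptyset$-program of length $m$ found to produce $\alpha[n]$. Then $H(p)\ge m-O(1)$ and $H^A(p)\le n/s+O(\log n)$, so
\[ m-G_A(m)\le n/s+O(\log n). \]
Choose $m_i\to\infty$ with $G_A(m_i)/m_i\to\gamma$. As $H(\alpha[n])$ tends to infinity with bounded increments, there are $n_i$ with $m_i-O(1)\le H(\alpha[n_i])\le m_i$. Consequently $(1-\gamma-o(1))H(\alpha[n_i])\le n_i/s+O(\log n_i)$, and $(1-\gamma)\lk(\alpha)\le1/s$. This is the upper bound on the supremum.

For the lower bound we may assume $\gamma>0$. Let $r$ be a rational with $1/s<r<1$ and $r(1-\gamma)<1/s$. We construct $U$ with $\lk(\alpha_U)\ge r$. Choose rationals $v,u$ with
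\[ r-1/s<v<r\gamma,\qquad r-v<u<1/s. \]

First we select strings of large gain. Call $p\in\dom(V^A)$ a {\it candidate} for $n$ if $|p|\le un$ and $|V^A(p)|\le n$. Call it {\it good} if also $H(V^A(p))\ge|p|+vn$. For large $n$ a good candidate exists, because some $x$ with $|x|\le rn$ has $I(x)\ge vn$, and hence $H^A(x)\le(r-v)n+O(\log n)\le un$. Let $x_n$ be the output of the first good candidate in the enumeration of $\dom(V^A)$. Then $I(x_n)\ge vn$.

Define $x_{n,t}$ in the same way, using only the first $t$ programs enumerated and the $t$-step upper approximation to $H$; let it be empty if no candidate looks good. Let $T_n$ be the largest of the following numbers: the position of the first good candidate in the enumeration, and the times at which the earlier candidates are seen not to be good. Each of them is computable from $A$, $n$ and one candidate. Hence
\begin{equation}\label{settle}
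x_{n,t}=x_n\ \mbox{ for }t\ge T_n,\qquad H^A(T_n)\le un+O(\log n).
\end{equation}

Secondly, we define the menus. Fix $\ell$ with $1-1/\ell>r$ and $f=\lfloor\ell/s\rfloor+1<\ell$. Put $n_j=j^2\ell$ and $\Lambda_j=(2j+1)(\ell-f)$. Suppose $|y|=n_j+h\ell$, where $0\le h\le2j$. Run $t$ steps of the dovetailed search, without oracle, for programs producing $x_{n_j,t}$ from the condition $y[n_j]$. Take the shortest program found, the earliest in case of a tie, and cut its first $\Lambda_j$ bits into pieces $e_0,\ldots,e_{2j}$ of length $\ell-f$. Put $D(y,t)=\Sigma^fe_h$. If no program is found, or it is too short, or $\ell$ does not divide $|y|$, use the low menu. Let $U$ be given by Lemma~\ref{steer}, and $\alpha=\alpha_U$.

Thirdly, we claim that for large $j$,
\begin{equation}\label{climb}
H(\alpha[n_j])\le rn_j\quad\mbox{implies}\quad H(\alpha[n_{j+1}])\ge H(\alpha[n_j])+r(n_{j+1}-n_j).
\end{equation}
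Write $n=n_j$, $y=\alpha[n]$, $y'=\alpha[n_{j+1}]$, $x=x_n$, and assume $H(y)\le rn$. Fact~\ref{cons} gives $I(y,x)\ge vn-O(\log n)$, and Lemma~\ref{exact} gives $H^A(y,x)\ge n/s-O(1)$. As $\Lambda_j=O(\sqrt n)$,
\[ H(x\mid y)\ge H(y,x)-H(y)-O(1)\ge(v+1/s-r)n-O(\log n)>\Lambda_j. \]
Let $q$ be the first program of length $H(x\mid y)$ found to produce $x$ from $y$, let $T$ be the step at which it is found, and let $z=q[\Lambda_j]$. Since $x$ is obtained from $y$, $z$ and the remaining $|q|-\Lambda_j$ bits of $q$, we have $H(z\mid y)\ge\Lambda_j-O(\log n)$. By (\ref{sym}),
\begin{equation}\label{yz}
H(y,z)\ge H(y)+\Lambda_j-O(\log n).
\end{equation}
On the other hand, (\ref{settle}) and Lemma~\ref{exact}, a) give $x=x_{n,\tau(y)}$. So $z$ and $T$ are computable from $A$, $y$ and the integer $H(x\mid y)$, and
\begin{equation}\label{cheap}
H^A(y,z)\le n/s+O(\log n),\qquad H^A(T)\le n/s+O(\log n).
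\end{equation}
By Lemma~\ref{steer}, 2), we have $t_k\ge\max\{T_n,T\}$ for all but the first $O(\log n)$ of the indices $k=j^2,\ldots,j^2+2j$. For these $k$ the $(k+1)$st digit of $\alpha$ carries the corresponding piece of $z$. Thus $H(y,z\mid y')=O(\log n)$. Using (\ref{split}), Fact~\ref{cons}, (\ref{yz}) and (\ref{cheap}), we get
\begin{align*}
H(y')&\ge n_{j+1}/s+I(y,z)-O(\log n)\\
&\ge H(y)+\Lambda_j+(n_{j+1}-n_j)/s-O(\log n)\\
&\ge H(y)+(2j+1)(\ell-1)-O(\log j).
\end{align*}
Since $\ell-1>r\ell$, this proves (\ref{climb}).

Finally, if $H(\alpha[n_j])>rn_j$, then $H(\alpha[n_{j+1}])\ge rn_j-O(1)\ge rn_{j+1}-O(j)$. With (\ref{climb}), induction gives $H(\alpha[n_j])\ge rn_j-O(j)$ for all $j$. Hence $\lk(\alpha)\ge r$. \QED

The last theorem shows that the supremum does take values between $1/s$ and $1$. Part b) is a non-extraction result in the spirit of Miller \cite{miller} and Hudelson \cite{hud}. It controls all short programs with oracle $A$ at once, and its proof uses bushy trees (see \cite{km}).

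\begin{thm}\label{threshold}
Let $\kappa>0$ be rational, and consider the oracles $A$ such that
\begin{equation}\label{log}
\liminf_{n\to\infty}\frac{H(A[n])}{\log n}\ge\kappa.
\end{equation}

{\rm a)} Every such oracle has $\sup_U\lk(\alpha_U)\ge\min\{1,(1+\kappa)/s\}$.

{\rm b)} For some such oracle equality holds.
\end{thm}

\prf By Theorem~\ref{sup} it suffices to show that (\ref{log}) implies $\gamma(A)\ge\kappa/(1+\kappa)$, and that equality is possible.

a) Fix a rational $\kappa'$ with $0<\kappa'<\kappa$. Given $n$, put $m=\lceil n/(1+\kappa')\rceil$, $N=2^m$ and $Q=2^{n-m+1}$. There is a map $\Gamma:\Sigma^N\times\{1,\ldots,2N\}\to\Sigma^n$ such that, for each $Z\subseteq\Sigma^n$ with $\#Z\le2^{n-1}$, fewer than $Q$ strings $y$ have all the values $\Gamma(y,i)$ in $Z$. This is the usual existence argument for dispersers (cf.\ \cite{rt}): a random map fails with probability at most $2^{2^n}2^{NQ}2^{-2NQ}=2^{-2^n}$.

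Take the first such $\Gamma$, and $Z=\{x\in\Sigma^n\mid H(x)<n-1\}$. The exceptional strings $y$ can be enumerated given $n$, so they satisfy $H(y)\le n-m+O(\log n)\le\kappa'm+O(\log m)$. By (\ref{log}), $A[N]$ is not exceptional when $n$ is large. So some $x=\Gamma(A[N],i)$ has $H(x)\ge n-1$, while $H^A(x)\le m+O(\log n)$. Therefore $\gamma(A)\ge\kappa'/(1+\kappa')$. Let $\kappa'$ tend to $\kappa$.

b) Put $\ell_i=2^{i^2}$ and $b_i=2^{\lceil2\kappa i\rceil}$. A {\it node} of level $i$ is a string of length $\ell_1+\cdots+\ell_i$; its children are its extensions of level $i+1$. Let $C\ge1$ be an integer. A set $S$ of nodes is {\it $C$-big} above the node $\sigma$ if it contains all leaves of a finite tree with root $\sigma$ in which every internal node of level $i-1$ has at least $Cb_i$ children. The tree may consist of $\sigma$ alone. Otherwise $S$ is {\it $C$-small} above $\sigma$. We need two standard properties, obtained by induction on the tree and by grafting trees, respectively.
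\begin{itemize}
\item[(i)] If $S$ is $C$-small and $S'$ is $C'$-small above $\sigma$, then $S\cup S'$ is $(C+C')$-small above $\sigma$.
\item[(ii)] If $S$ is $C$-small and $E$ is $C$-big above $\sigma$, then $S$ is $C$-small above some node of $E$ extending $\sigma$.
\end{itemize}
A {\it condition} is a triple $(\sigma,S,C)$ in which $S$ is a set of nodes closed under extension and $C$-small above $\sigma$, and $Cb_i\le2^{\ell_i}$ for every $i$ larger than the level of $\sigma$. We build a sequence of conditions in which the nodes $\sigma$ and the sets $S$ increase, and let $A$ be the limit of the nodes. Since $\sigma\notin S$ in every condition, no prefix of $A$ belongs to any of the sets $S$.

To start, choose $i_0$ with $b_i\le2^{\ell_i}$ for $i>i_0$, and a node $\sigma_0$ of level $i_0$. Call a node $\nu$ of level $i>i_0$ {\it simple} if $2^{H(\nu)}<b_{i_0+1}\cdots b_i$. Let $S_0$ consist of the simple nodes and the nodes extending them. If $S_0$ were $1$-big above $\sigma_0$, we could prune the tree so that all leaves are simple and every internal node of level $i-1$ has exactly $b_i$ children. The sum of $2^{-H(\nu)}$ over the leaves would then exceed $1$. So $(\sigma_0,S_0,1)$ is a condition. It ensures that the prefix of $A$ of level $i$ has complexity at least $\kappa i^2-O(1)$. Nodes of level $i+1$ have length at most $2^{(i+1)^2+1}$, so (\ref{log}) follows.

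At step $e\ge1$ we extend a given condition $(\sigma,S,C)$. Take a large $i$ and put $m=i^2$ and $n=\lceil(1+\kappa)m\rceil$. The constants in the estimates below may depend on the given condition, but not on $i$. If $S$ is $C$-small above a node of level $h-1$ extending $\sigma$, then it is $C$-small above one of the first $Cb_h$ children of that node. Repeating this choice we reach a node $\nu$ of level $i$, above which $S$ is $C$-small, with
\[ H(\nu)\le\sum_{h\le i}\lceil\log(Cb_h)\rceil+O(\log i)=\kappa m+O(i). \]

By a {\it pair} we now mean $(p,x)$ with $|p|<m$ and $|x|\le n$. There are at most $M=2^{m+n+1}$ pairs. Put $J=2^m$, $C_J=C$, and $C_j=C+MC_{j+1}$ for $0\le j<J$. Then $C_j\le C(M+1)^J$, so $\log C_j=O(m2^m)$, while $\ell_{i+1}=2^{m+2i+1}$. Thus, for large $i$, we have $C_jb_h\le2^{\ell_h}$ for all $j$ and all $h>i$.

For a set $F$ of pairs let $E_F$ be the set of nodes $\mu$ such that, for all $(p,x)\in F$, the machine $V$ computes $x$ from $p$ using only the oracle bits in $\mu$. These sets are uniformly c.e. Starting with $F=\emptyset$, repeatedly search for a pair $\pi\notin F$ such that $E_{F\cup\{\pi\}}$ is $C_{\#F+1}$-big above $\nu$, and add the first one found to $F$. At all times $E_F$ is $C_{\#F}$-big above $\nu$. In particular it is non-empty, so $F$ is the graph of a function and $\#F<J$.

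Let $F$ be the final set, $j=\#F$, and
\[ S'=S\cup\bigcup_{\pi\notin F}E_{F\cup\{\pi\}}. \]
By (i), $S'$ is $C_j$-small above $\nu$. By (ii), it is $C_j$-small above some $\sigma'\in E_F$ extending $\nu$. The next condition is $(\sigma',S',C_j)$.

This choice guarantees that the pairs $(p,x)$ with $V^A(p)=x$ are exactly those in $F$. The set $F$ can be enumerated from $\nu$ and $C$ without oracle, so each such pair has $H(x)\le|p|+\kappa m+O(i)$. Now let $|x|\le n$. If $H^A(x)<m$, we get $I(x)\le\kappa m+O(i)$. Otherwise $I(x)\le n-m+O(\log n)\le\kappa m+O(i)$. So a large enough $i$ ensures $G_A(n)/n\le\kappa/(1+\kappa)+1/e$. Hence $\gamma(A)\le\kappa/(1+\kappa)$. \QED

\section{Open problems}

Lemma~\ref{sieve} determines $A[n]$, up to boundedly many possibilities, from $O(n)$ bits of $\alpha_U$, but the proof of Theorem~\ref{jump} gives no bound on the number of bits needed to single it out. Is $A$ always weak truth-table reducible to $\alpha_U$?

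The supremum in Theorem~\ref{sup} is attained when it equals $1/s$, and is not attained when it equals $1$. Can it be attained in the remaining cases?

\end{document}
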